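# Pipelined GCN Training with Dropout Avoids the Stationary Points of Its Own Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

PipeGCN hides the communication of distributed graph convolutional network (GCN) training by using boundary features and feature gradients from earlier iterations. Its guarantee assumes a deterministic forward pass, although it is usually run with dropout. We prove that with dropout the method is inconsistent, on every graph and partition. If the weights stay bounded, the iterates almost surely spend a vanishing fraction of their time near those stationary points of the training objective whose output layer uses the cut. For a plain GCN, under a mild condition on the features, this covers every stationary point with a nontrivial output. Neither a small learning rate nor smoothing removes the effect.

For two layers the theorem holds at every dropout rate and every weight decay. At any depth, including GraphSAGE with biases and layer normalization, it holds for almost every dropout rate and almost every vector of decay coefficients. The cause is a conservation law of backpropagation that staleness breaks at first order in the learning rate. In a linear model we identify what is learned instead and show that almost all accuracy can be lost.

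## 1 Introduction

Full-graph training of a large GCN (Kipf & Welling, 2017) splits the graph among several devices, which exchange boundary features and their gradients in every layer. PipeGCN (Wan et al., 2022) overlaps this exchange with computation, so that each device works with values from the previous iteration. Its purpose is to obtain the model of synchronous training in less time. Wan et al. support this with an $\mathcal O(T^{-2/3})$ convergence rate. Their proof uses the fact that slowly moving weights keep stale features close to fresh ones.

Dropout removes that fact: features change by a constant amount between iterations even when the weights are frozen. Three of the four benchmarks of Wan et al. use dropout, and their Appendix F applies it after communication so that forward and backward masks agree. One might then expect the remaining mismatch to average out. We show that it does not. Our contributions are as follows.

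- We identify the mismatch. The forward pass pairs each error signal with past features, and the backward pass pairs it with future ones. The result is an exact formula for the drift of a quantity that gradient flow conserves.
- We prove that this drift keeps PipeGCN away from all stationary points that use the cut, global minimizers included. *The theorem concerns the discrete stochastic algorithm on an arbitrary graph, with any pipeline depth and any smoothing rate.*
- We determine the effect of smoothing and the learned predictor in a linear model. On one instance, synchronous training classifies every labeled node correctly and PipeGCN classifies almost none.
- We describe two schedules that keep communication hidden and remove the drift.

## 2 Background and Related Works

**GCNs with Stale Features/Feature Gradients.** Convergence has been studied for historical features (Chen et al., 2018; Chai et al., 2022), for historical features and gradients (Cong et al., 2021; Wan et al., 2022; Shi et al., 2023), and for predicted features (Yu et al., 2026). These analyses show or assume that stale values are close to fresh ones. Chen et al. (2018) note that this fails under dropout and design a moment-matching estimator, but their convergence theorem excludes dropout. Chen et al. (2023) observe experimentally that historical gradients can prevent convergence.

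**Delayed and Perturbed Gradients.** A delayed *weight* gradient is still the gradient of one sample, and its delay affects only a lower-order term (Stich & Karimireddy, 2020). Kong et al. (2026) analyze errors inside the forward and backward passes and give examples in which persistent errors prevent convergence. That is the closest negative result we know. Here the errors come from the algorithm itself, and the failure needs no constructed example. Tab. 1 compares the settings.

*Table 1: Three kinds of staleness at learning rate $\eta$.*

| Stale quantity | Bias of the update | Behavior as $\eta\to0$ |
|---|---|---|
| Weight gradients, with sampling noise | $\mathcal O(\eta)$ | Approaches stationarity |
| Features and feature gradients, no dropout | $\mathcal O(\eta)$ | Approaches stationarity |
| Features and feature gradients, with dropout (this work) | Independent of $\eta$ | Avoids stationary points that use the cut |

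**Conservation Laws.** Gradient flow preserves the difference between the squared norms of adjacent ReLU layers (Du et al., 2018). Kunin et al. (2021) and Ziyin et al. (2024) study how weight decay, finite steps and gradient noise alter this law. In their setting every sample gradient respects the symmetry, so noise moves the conserved quantity by $\mathcal O(\eta^2)$ per step. We use the same quantity and find a drift of order $\eta$.

## 3 The Inconsistency of PipeGCN under Dropout

**Overview.** We first show the mechanism in a network with two weights. We then define the algorithm, state the main theorem and examine smoothing.

### 3.1 A Mismatch in the Backward Pass

Let one partition compute $h^{(t)}=\xi^{(t)}w$, where the masks $\xi^{(t)}$ are independent Bernoulli($q$) variables. Let another compute $z^{(t)}=ah^{(t-1)}$, with loss $\frac12(z-y)^2$. At frozen weights, PipeGCN's mean gradients for $a$ and $w$ are

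$$\mathbb E\,\xi^{(t-1)}w\,(z^{(t)}-y)=qw(aw-y),\qquad \mathbb E\,\xi^{(t)}a\,(z^{(t-1)}-y)=qa(q\,aw-y).$$

In the second expression, an error caused by $\xi^{(t-2)}$ is propagated through $\xi^{(t)}$. The upper layer therefore moves $aw$ toward $y$, while the lower layer moves it toward $y/q$. There is no equilibrium with $aw\ne0$, and along the mean flow $w^2-a^2$ grows at rate $2q(1-q)(aw)^2$. Applying dropout after communication aligns the receiver's mask, but the masks that produced the message on the sender's side remain misaligned.

### 3.2 PipeGCN with Dropout

Split the nonnegative propagation matrix as $P=P_{in}+P_{bd}$, where $P_{bd}$ holds the cut edges. Let $i(v)$ be the partition of node $v$. At iteration $t$ and layer $\ell$, partition $i$ draws a mask entry $\xi^{(t,\ell)}_{i,u,j}$ for each node $u$ and channel $j$. The entries are independent Bernoulli($q$) variables with $0<q<1$. An entry is *inner* if $i(u)=i$ and *boundary* otherwise. Define

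$$(\mathcal A^{(t,\ell)}H)_{vj}=\sum_u (P_{in})_{vu}\,\xi^{(t,\ell)}_{i(v),u,j}H_{uj},$$

and define $\mathcal B^{(t,\ell)}$ in the same way from $P_{bd}$. For GraphSAGE (Hamilton et al., 2017), $\mathcal A$ also appends the masked features of $v$ itself, and $\mathcal B$ appends zeros. An expression such as $\mathcal BHW$ means $(\mathcal BH)W$.

Two probability sequences $(f_k)_{k\ge1}$ and $(g_k)_{k\ge1}$ describe the staleness of features and of feature gradients. Plain PipeGCN has $f_1=g_1=1$. A pipeline of depth $\tau$ has $f_\tau=g_\tau=1$. Smoothing replaces either sequence by $(1-\gamma)\gamma^{k-1}$.

With $H^{(t,0)}=X$ and node updates $\phi^{(1)},\dots,\phi^{(L)}$, where $L\ge2$, the forward pass is

$$U^{(t,\ell)}=\mathcal A^{(t,\ell)}H^{(t,\ell-1)}+\mathcal B^{(t,\ell)}\sum_k f_kH^{(t-k,\ell-1)},\qquad H^{(t,\ell)}=\phi^{(\ell)}(U^{(t,\ell)};\theta^{(t)}).\tag{1}$$

The output is $Z^{(t)}=H^{(t,L)}$, and $J^{(t,L)}=\nabla\mathrm{Loss}(Z^{(t)})$. Backpropagating $J^{(t,\ell)}$ through $\phi^{(\ell)}$ gives that layer's block of the weight gradient $G^{(t)}$, and a gradient $\delta^{(t,\ell)}$ with respect to $U^{(t,\ell)}$. Then

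$$J^{(t,\ell-1)}=\mathcal A^{(t,\ell)*}\delta^{(t,\ell)}+\sum_k g_k\,\mathcal B^{(t-k,\ell)*}\delta^{(t-k,\ell)},\tag{2}$$

$$\theta^{(t+1)}=\theta^{(t)}-\eta_t\big(G^{(t)}+\lambda\circ\theta^{(t)}\big).\tag{3}$$

Here $*$ denotes the adjoint and $\lambda\in[0,\infty)^d$ lists the decay coefficients. Hidden features and transmitted gradients are zero for $t\le0$.

Vanilla training puts all the mass of $f$ and $g$ at $k=0$. Let $\mathcal L(\theta)$ be its expected loss. The training objective is $\mathcal L_\lambda(\theta)=\mathcal L(\theta)+\frac12\sum_i\lambda_i\theta_i^2$. A point is *stationary* if the Clarke subdifferential $\partial\mathcal L_\lambda(\theta)$ contains $0$.

### 3.3 PipeGCN's Non-Convergence

Write $[Z]$ for the part of the output that the loss sees: the matrix $ZQ$ with unlabeled rows set to zero. Here $Q$ subtracts the row mean for softmax cross-entropy, and is the identity for squared and sigmoid losses. Let $W$ be the weight matrix of the output layer. Let $H^\circ=\phi^{(L-1)}(0;\theta)$ be the last hidden features on an empty input.

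**Definition 3.1.** The network $\theta$ *uses the cut* if, for some masks, the vanilla forward pass satisfies $[\mathcal B^{(L)}(H^{(L-1)}-H^\circ)W]\ne0$.

A network that does not use the cut ignores, in its output layer, all data held by the remote neighbors of labeled nodes. Weights are shared between nodes, so for a plain GCN this forces the whole network to be trivial.

**Proposition 3.2.** *Let the hidden layers be $\sigma(UW^{(\ell)})$, with $\sigma$ the ReLU or the identity, and let the output layer be $UW$. Consider walks of length $L$ that start at a labeled node and whose first edge is cut. Suppose every sign that occurs in a column of $X$ also occurs in that column at the endpoint of such a walk. If $\theta$ does not use the cut, then $ZQ=0$ at every node and for all masks.*

**Theorem 3.3 (Non-convergence of PipeGCN, informal version).** *Fix any graph, partition, features, labels and staleness sequences. Suppose that either*

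*(a) $L=2$, with any dropout rate and any scalar weight decay, including zero; or*

*(b) $L$ is arbitrary, and $q$ and $\lambda\in(0,\infty)^d$ lie outside exceptional sets of measure zero.*

*Let $\mathcal K$ be a compact set of stationary points that use the cut. For all $R,\varepsilon>0$ there is a neighborhood of $\mathcal K$ with the following property. For all sufficiently small or vanishing learning rates, almost every run whose weights stay bounded by $R$ spends at most a fraction $\varepsilon$ of its time in that neighborhood.*

***The neighborhood does not shrink with the learning rate.*** For comparison, with the standard losses, the stochastic subgradient method with bounded iterates and square-summable steps has only stationary limit points (Davis et al., 2020). Appendix A gives the formal theorem and proves the following consequences.

- With positive weight decay, if the global minimizers use the cut, the objective stays above its minimum by a fixed amount for all but a fraction $\varepsilon$ of the time.
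- With two layers and no weight decay, $\mathcal K$ may be *any* compact set of networks that use the cut. Under Proposition 3.2 and vanishing learning rates, either the weights are unbounded or the output collapses to the trivial one in time average.
- Momentum and AMSGrad cannot converge to these stationary points either.
- The mean update is not the gradient of any function, so PipeGCN is not SGD on a modified objective.

The theorem is asymptotic. It contradicts neither the dropout-free theorem of Wan et al. nor their finite-length experiments, and it does not cover Adam with a fixed second-moment decay. For $L\ge3$ without weight decay we prove less: for almost every $q$, all possible limits that use the cut lie in a null set that does not depend on the labels.

### 3.4 The Effect of Smoothing

The proof tracks an imbalance between the last two layers. Without weight decay, it moves on average by $2\eta\,\Pi(\theta)$ per step, to first order. For two layers and squared loss, Lemma A.3 gives

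$$\Pi(\theta)=\kappa\;\mathbb E\big\|[\mathcal B^{(2)}(H^{(1)}-\mathbb EH^{(1)})W]\big\|_F^2,\qquad \kappa=\sum_kf_k^2.\tag{4}$$

Feature smoothing has $\kappa=(1-\gamma)/(1+\gamma)$. At the default $\gamma=0.95$ it slows the drift by a factor of 39, but no $\gamma<1$ stops it. Gradient smoothing and pipeline depth do not change (4).

## 4 Accuracy and Repair

### 4.1 What Is Learned When the Weights Diverge

Diverging weights could still represent a good predictor. To examine this, take two linear layers with one hidden channel, weights $w\in\mathbb R^{d_0}$ and $a\in\mathbb R$, squared loss and $\lambda=0$. Put $\beta=aw$. Appendix B defines a vector $p$ and positive semidefinite matrices $\Sigma,\Lambda$ such that

$$\mathcal L=\tfrac12\beta^\top(\Sigma+\Lambda)\beta-p^\top\beta+\text{const}.$$

The matrix $\Lambda$ is the part of dropout's data-adaptive penalty (Wager et al., 2013) that arises beyond the cut. The mean flow of PipeGCN, which is its small-step limit in the usual sense of stochastic approximation, is

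$$\dot w=a(p-\Sigma\beta),\qquad \dot a=w^\top\big(p-(\Sigma+\kappa\Lambda)\beta\big).\tag{5}$$

**Theorem 4.1.** *(i) If a solution of (5) has $\beta(s)\to\beta_\infty$ with $\beta_\infty^\top\Lambda\beta_\infty>0$, then $\|w(s)\|^2$ grows linearly in $s$, and*

$$(\Sigma+\mu\,\mathrm{Id})\beta_\infty=p,\qquad \mu=\kappa\,\beta_\infty^\top\Lambda\beta_\infty/\|\beta_\infty\|^2.$$

*(ii) For every $q,f,g$ and $\varepsilon>0$ there are a binary classification instance and an initialization with the following properties. Vanilla gradient flow converges to the optimal predictor, which classifies all labeled nodes correctly. The flow (5) classifies at most a fraction $\varepsilon$ of them correctly at every time.*

Thus PipeGCN replaces the adaptive penalty by an isotropic one. The two agree when $\kappa=1$ and $\Lambda$ is a multiple of the identity, which shows how the failure can go unnoticed. Also $\mu\le\kappa\|\Lambda\|$, so feature smoothing weakens the penalty. This is consistent with the faster overfitting that Wan et al. report for large $\gamma$.

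### 4.2 Hiding Communication without Drift

Suppose messages take $\tau$ iterations and no smoothing is used. Put $D=2(L-1)\tau$.

**Keeping the activations.** This is the stashing idea of PipeDream (Harlap et al., 2018). Start one mask sample per iteration. For the sample started at iteration $s$, run layer $\ell$ forward at iteration $s+(\ell-1)\tau$ and backward at iteration $s+(2L-1-\ell)\tau$. Use $\theta^{(s)}$ and that sample's stored activations throughout.

Every message has $\tau$ iterations to arrive. Computation and traffic per iteration are unchanged, and at most $D+1$ samples are stored. The iterates are exactly those of SGD with delay $D$. Suppose $\mathcal L_\lambda$ is $L_f$-smooth, the gradient variance is at most $v^2$, and the initial gap is $\Gamma$. With a tuned constant step, Stich & Karimireddy (2020) then give

$$\frac1T\sum_{t\le T}\mathbb E\|\nabla\mathcal L_\lambda(\theta^{(t)})\|^2=\mathcal O\Big(v\sqrt{L_f\Gamma/T}+DL_f\Gamma/T\Big).$$

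The leading term is that of synchronous training.

**Keeping the masks.** If memory is scarce, redraw the masks only every $N>D$ iterations, and skip the first $D$ updates after each draw. At frozen weights, induction on (1) and (2) shows that $H^{(\ell)}$ equals its vanilla value after $(\ell-1)\tau$ iterations, and $J^{(\ell)}$ does so after $(2L-1-\ell)\tau$. Every applied update is then the vanilla gradient for the current mask, so the drift is zero. The price is fewer independent mask samples.

## 5 Conclusion

Under dropout, stale features behave differently from stale weights. They introduce a bias that is independent of the learning rate and that excludes every stationary point using the cut. Smoothing can reduce the bias, while sending each feature gradient back through the masks that produced it removes it. Whether case (b) extends to scalar weight decay remains open.

## A Non-Convergence Proof

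We first reduce time averages along a run to expectations at frozen weights. We then compute the drift of the imbalance and show that it is nonzero at the stationary points in question. Finally we show that the iterates cannot linger where the drift is nonzero.

### A.1 Notations and Assumptions

**Assumption A.1.** Each $\phi^{(\ell)}$ has its own parameters, is locally Lipschitz and semialgebraic in $(U,\theta)$, vanishes at $\theta=0$, and has a locally bounded backward pass. The output layer is $UW+\mathbf 1c^\top$, with optional bias $c$. Layer $L-1$ has the form $\sigma(S)$, where $\sigma$ is the ReLU or the identity and $S$ is linear in a block $\omega$ of that layer's parameters.

For GCN and GraphSAGE, $\omega$ consists of the layer's weights and bias. With layer normalization before the ReLU, it consists of the gain and shift.

**Assumption A.2.** The loss is $C^2$ and bounded below, satisfies $\mathrm{Loss}(Z)=\mathrm{Loss}([Z])$, and is strictly convex on the range of the orthogonal projection $[\cdot]$.

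**Assumption A.3.** For some $\gamma_0<1$ we have $f_k,g_k=\mathcal O(\gamma_0^k)$. The learning rates are deterministic, positive and nonincreasing, with $\sum_t\eta_t=\infty$ and limit $\eta_\infty\ge0$.

We use masks in $\{0,1\}$. For GCN and GraphSAGE, the customary factor $1/q$ amounts to a diagonal change of coordinates in $\theta$ and $\lambda$. The conclusions of Lemmas A.3 and A.5 are invariant under this change, and the dynamical arguments do not depend on the scale of the masks.

Put
$$\operatorname{avg}_Tx_t=\frac{\sum_{t\le T}\eta_tx_t}{\sum_{t\le T}\eta_t},\qquad \mathcal E_R=\Big\{\sup_t\|\theta^{(t)}\|\le R\Big\}.$$
Wan et al. also assume bounded weights. On $\mathcal E_R$ the gradients are bounded, so $\|\theta^{(t+1)}-\theta^{(t)}\|\le C\eta_t$. Constants may depend on the instance and on $R$, but not on the initialization or the learning rates.

Abbreviate $H_t=H^{(t,L-1)}$, $\mathcal A_t=\mathcal A^{(t,L)}$, $\mathcal B_t=\mathcal B^{(t,L)}$ and $M_t=\nabla\mathrm{Loss}(Z^{(t)})$. Define

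$$I(\theta)=\|\omega\|^2-\|W\|_F^2,\qquad \zeta=\tfrac12\nabla I,\qquad \Omega(\theta)=\langle\lambda\circ\theta,\zeta(\theta)\rangle,\qquad \Delta_t=-\langle G^{(t)},\zeta(\theta^{(t)})\rangle.$$

By (3), on $\mathcal E_R$,

$$I(\theta^{(t+1)})-I(\theta^{(t)})=2\eta_t\big(\Delta_t-\Omega(\theta^{(t)})\big)+\mathcal O(\eta_t^2).\tag{6}$$

Since $S$ is linear in $\omega$ and $x\sigma'(x)=\sigma(x)$, the inner product of $\omega$ with its gradient block is $\langle H_t,J^{(t,L-1)}\rangle$. The inner product of $W^{(t)}$ with its block is $\langle U^{(t,L)}W^{(t)},M_t\rangle$. After substituting (1) and (2), the terms in $\mathcal A_t$ cancel:

$$\Delta_t=\sum_kf_k\langle\mathcal B_tH_{t-k}W^{(t)},M_t\rangle-\sum_kg_k\langle\mathcal B_{t-k}H_tW^{(t-k)},M_{t-k}\rangle.\tag{7}$$

No derivative of the ReLU appears in (7).

The objective $\mathcal L$ is invariant under $T_\alpha:(\omega,W)\mapsto(\alpha\omega,W/\alpha)$ for $\alpha>0$. Hence $\langle\nabla\mathcal L,\zeta\rangle=0$ wherever $\mathcal L$ is differentiable. By taking limits and convex hulls, the same holds for all Clarke subgradients. Therefore

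$$\Omega(\theta)=0\quad\text{at every stationary point.}\tag{8}$$

### A.2 Bounded Memory and Averaging

Fix $\rho\in(\gamma_0,1)$. A *history* is a sequence $(\theta^{(-k)},\xi^{(-k)})_{k\ge0}$ with weights of norm at most $R$. Call a function $\Phi$ of the history *fading* if its values on any two histories satisfy

$$\|\Phi-\Phi'\|\le C\sum_{k\ge0}\rho^k\Big(\|\theta^{(-k)}-\theta'^{(-k)}\|+\mathbf 1\{\xi^{(-k)}\ne\xi'^{(-k)}\}\Big).$$

Fading functions are bounded, and a locally Lipschitz function of finitely many of them is fading. A delay by $k$ multiplies $C$ by at most $\rho^{-k}$, so filtering by $f$ or $g$ also preserves the property. By (1) and (7), all features and $\Delta$ are fading.

Write $\Phi_t$ for the value of $\Phi$ on the run's history at time $t$. We set $\theta^{(s)}=0$ and $\xi^{(s)}=0$ for $s\le0$, which reproduces the empty initial buffers. Write $\bar\Phi(\theta)$ for the expectation of $\Phi$ when all weights equal $\theta$ and all masks are random. This function is Lipschitz on the ball of radius $R$.

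Put $e(\eta)=\inf_{N\ge1}(N\eta+\rho^N)$. Then $e(0)=0$, $e(\eta)\ge\eta$, and $e(\eta)\to0$ as $\eta\to0$. The next lemma is a standard averaging argument (cf. Kushner & Yin, 2003).

**Lemma A.1.** *If $\Phi$ is real-valued and fading, then almost surely on $\mathcal E_R$,*
$$\limsup_T\big|\operatorname{avg}_T\big(\Phi_t-\bar\Phi(\theta^{(t)})\big)\big|\le C_\Phi\,e(\eta_\infty).$$

*Proof.* Fix $N$. For $t>N$, obtain $\Phi^N_t$ by replacing all weights by $\theta^{(t-N)}$ and all masks before time $t-N$ by zero. Set $\Phi^N_t=0$ if $\|\theta^{(t-N)}\|>R$. Let $m_t$ be its conditional expectation given the masks before time $t-N$. Those masks determine $\theta^{(t-N)}$, so on $\mathcal E_R$,

$$|\Phi_t-\Phi^N_t|+|m_t-\bar\Phi(\theta^{(t)})|\le C_\Phi(N\eta_{t-N}+\rho^N).$$

Along each residue class modulo $N+1$, the variables $d_t=\Phi_t^N-m_t$ are bounded martingale differences. With $S_t=\sum_{s\le t}\eta_s$ we have $\eta_t/S_t\le1/t$, so $\sum_t\eta_td_t/S_t$ converges almost surely. Kronecker's lemma gives $\operatorname{avg}_Td_t\to0$. Now take the infimum over $N$. ∎

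### A.3 The Drift of the Imbalance

Define the *drift* $\Pi=\bar\Delta$. It is locally Lipschitz. In this subsection the weights are frozen and the masks are indexed by all $t\in\mathbb Z$.

**Lemma A.2.** *Put $b(s)=[\mathcal B_0(H_s-H^\circ)W]$. Then $\Pi(\theta)=\mathbb E\,\Upsilon$, where*

$$\Upsilon=\Big\langle\sum_kf_k\,b(-k)-\sum_kg_k\,b(k),\;M_0\Big\rangle.\tag{9}$$

*Adding a linear function to the loss does not change $\Pi$.*

*Proof.* Take expectations in (7) at $t=0$. In the $k$th term of the second sum, shift time by $k$, which preserves the law of the masks. That term becomes $g_k\mathbb E\langle\mathcal B_0H_kW,M_0\rangle$. We may subtract $H^\circ$ because $\sum f_k=\sum g_k$, and we may insert $[\cdot]$ because $M_0=[M_0]$.

The process $(H_s)$ is stationary and independent of $\mathcal B_0$. Hence $\mathbb E\,b(s)$ does not depend on $s$, and a constant added to $M_0$ contributes nothing. ∎

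For squared, sigmoid and softmax losses, the labels enter only through a linear term and a constant. So $\Pi$ does not depend on them.

**Lemma A.3.** *If $L=2$, then $\Pi\ge0$, and $\Pi(\theta)>0$ whenever $\theta$ uses the cut. For the loss $\frac12\|[Z-Y]\|_F^2$, equation (4) holds.*

*Proof.* Here $H_t$ depends only on $\xi^{(t,1)}$. For $k\ge1$, $H_k$ is independent of $(\mathcal B_0,M_0)$ and can be replaced in (9) by its mean. Let $Z=Z^{(0)}$ and $\bar Z=\mathbb E(Z\mid\xi^{(0)})$. Then

$$Z-\bar Z=\mathcal B_0\sum_kf_k(H_{-k}-\mathbb EH_0)W.$$

This difference has conditional mean zero given $\xi^{(0)}$. By convexity,

$$\Pi=\mathbb E\langle Z-\bar Z,M_0\rangle=\mathbb E\big\langle Z-\bar Z,\ \nabla\mathrm{Loss}(Z)-\nabla\mathrm{Loss}(\bar Z)\big\rangle\ge0.$$

For squared loss, independence of the $H_{-k}$ gives (4).

Suppose $\Pi=0$. Strict convexity gives $[Z-\bar Z]=0$ almost surely. This expression is continuous in the product topology on masks, and the law of the masks has full support. So it vanishes for all masks.

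Fix any $\xi^{(0)}$. Compare the history in which every earlier mask equals $\xi^{(0)}$ with the history in which every earlier mask is zero. Subtracting gives $[\mathcal B_0(H_0-H^\circ)W]=0$. Thus $\theta$ does not use the cut. ∎

For $L\ge3$, the features $H_t$ are correlated across time and the convexity argument no longer applies. We vary $q$ instead.

**Lemma A.4.** *Let $L\ge2$ and let $\theta$ use the cut. Then $q\mapsto\Pi(\theta;q)$ has finitely many zeros in $(0,1)$.*

*Proof.* **Analyticity.** By fading and the tail bound on $g$, changing masks at times $|t|\ge N$ changes $\Upsilon$ by at most $C\rho^N$. Let $m$ be the number of mask entries per iteration, and let $|\xi|$ count the ones in a mask sequence. Define

$$p_N(q)=\sum_{\xi\text{ supported in }[-N,N]}q^{|\xi|}(1-q)^{m(2N+1)-|\xi|}\,\Upsilon(\xi).$$

Then $p_N\to\Pi$ on $(0,1)$. The polynomial $p_{N-1}$ is the same sum with the masks at times $\pm N$ erased inside $\Upsilon$. So for complex $q$,

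$$|p_N(q)-p_{N-1}(q)|\le C\rho^N(|q|+|1-q|)^{m(2N+1)}.$$

Hence $p_N$ converges locally uniformly on the region $|q|+|1-q|<\rho^{-1/(2m)}$, the interior of an ellipse containing $[0,1]$. The limit is holomorphic there. It suffices to find one nonzero Taylor coefficient at $0$.

**The lowest coefficient.** Masks that are constant in time reproduce the vanilla forward pass. Since $\theta$ uses the cut, some mask sequence has $b(0)\ne0$. By fading, some finitely supported sequence does too.

Let $n_*$ be the least value of $|\xi|$ for which $b(s)\ne0$ for some $s\in\mathbb Z$. Call the sequences that attain it *minimal*. If $|\xi|\le n_*$ and $\xi$ is not minimal, then $\Upsilon(\xi)=0$. The coefficient of $q^{n_*}$ in $\Pi$ is therefore

$$\sum_{\xi\text{ minimal}}\Upsilon(\xi).\tag{10}$$

This sum converges absolutely. Indeed, suppose the farthest nonzero entry of $\xi$ is at time $\pm N$. Erasing it makes $\Upsilon$ zero, so $|\Upsilon(\xi)|\le C\rho^N$. The number of such $\xi$ is polynomial in $N$.

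**Its sign.** Let $\xi$ be minimal, with $b:=b(s)\ne0$. In layer $L$, the value $b(s)$ depends only on boundary entries at time $0$. In layer $L-1$, it depends only on entries at time $s$. By minimality, all other entries of these two layers are zero. Consequently $\mathcal A_0=0$, and $H_{s'}=H^\circ$ for every $s'\ne s$. In particular, $s$ is unique.

Set $f_k=g_k=0$ for $k\le0$, and put $z=[\mathcal B_0H^\circ W+\mathbf 1c^\top]$. Then $[Z^{(0)}]=z+f_{-s}b$, and

$$\Upsilon(\xi)=(f_{-s}-g_s)\,\langle b,\nabla\mathrm{Loss}(z+f_{-s}b)\rangle.$$

Shift the masks of layers $1,\dots,L-1$ together in time. This gives another minimal sequence with the same $b$ and $z$, and each $s\in\mathbb Z$ occurs exactly once among the shifts. Since $\sum f_k=\sum g_k=1$, the class of shifts contributes to (10) the amount

$$\sum_{k\ge1}f_k\,\big\langle b,\ \nabla\mathrm{Loss}(z+f_kb)-\nabla\mathrm{Loss}(z)\big\rangle.$$

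This is positive by strict convexity. The classes partition the minimal sequences, so (10) is positive. ∎

Stationary points move with $q$, and they may lie on kinks of the ReLU. To handle both difficulties we use the projection formula of Bolte et al. (2007):

> For a locally Lipschitz semialgebraic $z:\mathbb R^d\to\mathbb R$, there is a finite partition of $\mathbb R^d$ into semialgebraic $C^2$ manifolds $\mathcal S$ such that $z|_{\mathcal S}$ is $C^2$ and, for $\theta\in\mathcal S$, every element of $\partial z(\theta)$ has tangential part $\nabla_{\mathcal S}z(\theta)$.

This property persists when the partition is refined. The dimension count below follows the approach to generic perturbations of Drusvyatskiy et al. (2016).

**Lemma A.5.** *For almost every $q$, the following holds for almost every $\lambda\in(0,\infty)^d$. The stationary set of $\mathcal L_\lambda$ is countable, and $\Pi\ne0$ at each stationary point that uses the cut.*

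*Proof.* Apply the projection formula to each entry of the vanilla output, for each of the finitely many masks. Take a common refinement on which every coordinate of $\theta$ has constant sign. *This partition does not depend on $q$.* By Clarke's sum and chain rules, the projection formula holds for $\mathcal L$ on this partition, for every $q$.

For a stratum $\mathcal S$, let $\mathcal N_q$ be the set of its points that use the cut and satisfy $\Pi(\theta;q)=0$. By Lemma A.4 and Fubini's theorem, $\mathcal N_q$ has zero volume in $\mathcal S$ for almost every $q$. For a zero-dimensional stratum this means that $\mathcal N_q$ is empty. Fix a $q$ for which this holds on all strata.

The origin does not use the cut, so consider $\mathcal S\ne\{0\}$. Let $A$ be the set of coordinates that are nonzero on $\mathcal S$. The normal bundle of $\mathcal S$ inside $\mathbb R^A$ is a $C^1$ manifold of dimension $|A|$. On it define the $C^1$ map

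$$\Psi(\theta,n)=\Big(-\frac{(\nabla_{\mathcal S}\mathcal L(\theta)+n)_i}{\theta_i}\Big)_{i\in A}\in\mathbb R^A.$$

If $\theta\in\mathcal S$ is stationary, then $-\lambda\circ\theta$ lies in $\partial\mathcal L(\theta)\cap\mathbb R^A$. By the projection formula, $\lambda_A=\Psi(\theta,n)$ for some normal vector $n$.

The part of the bundle above $\mathcal N_q$ is null, and hence so is its image under $\Psi$. By Sard's theorem, the critical values of $\Psi$ are also null. If $\lambda_A$ avoids both sets, its preimage is discrete, hence countable, and contains no point above $\mathcal N_q$. Take the union of the exceptional sets over the finitely many strata. ∎

### A.4 Proof of the Main Theorem

Put $h=\Pi-\Omega$. One more lemma turns a nonzero drift, of either sign, into a bound on occupation time.

**Lemma A.6.** *Let $u:\mathbb R\to\mathbb R$ be bounded and $C^2$. Almost surely on $\mathcal E_R$,*

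$$\limsup_T\operatorname{avg}_T\,h(\theta^{(t)})^2\,u'(I(\theta^{(t)}))\le C_0\sup|u|+C_u\,e(\eta_\infty),$$

*where $C_0>0$ does not depend on $u$.*

*Proof.* Let $\varphi=h\cdot u(I)$. Since $h$ is Lipschitz on the ball, (6) gives

$$\varphi(\theta^{(t+1)})-\varphi(\theta^{(t)})=2\eta_t\Phi_t+\mathcal O(\eta_t\sup|u|)+\mathcal O_u(\eta_t^2),$$

where $\Phi_t=h(\theta^{(t)})\,u'(I(\theta^{(t)}))\,\big(\Delta_t-\Omega(\theta^{(t)})\big)$. Sum over $t\le T$ and divide by $\sum_{t\le T}\eta_t$. The left side tends to zero because $\varphi$ is bounded, and $\operatorname{avg}_T\eta_t\to\eta_\infty$. The function $\Phi$ is fading, with $\bar\Phi=h^2u'(I)$. Lemma A.1 completes the proof. ∎

**Theorem A.7 (Non-convergence of PipeGCN, formal).** *Let Assumptions A.1–A.3 hold. Suppose that either*

*(a) $L=2$, $q\in(0,1)$, and all entries of $\lambda$ equal one number $\lambda_0\ge0$; or*

*(b) $L\ge2$, and $q,\lambda$ avoid the null sets of Lemma A.5.*

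*Let $\mathcal K$ be a compact set of stationary points of $\mathcal L_\lambda$ that use the cut. For all $R,\varepsilon>0$ there are $r,\eta_*>0$ such that, for every initialization and every schedule with $\eta_\infty\le\eta_*$, almost surely on $\mathcal E_R$,*

$$\limsup_{T\to\infty}\ \operatorname{avg}_T\mathbf 1\{\operatorname{dist}(\theta^{(t)},\mathcal K)\le r\}\le\varepsilon.$$

*If $L=2$ and $\lambda=0$, this holds for every compact set $\mathcal K$ of networks that use the cut.*

*Proof.* Enlarge $R$ so that the ball of radius $R$ contains a neighborhood of $\mathcal K$.

First let $L=2$ and $\lambda=0$. Summing (6) and applying Lemma A.1 gives
$$\limsup_T\operatorname{avg}_T\Pi(\theta^{(t)})\le Ce(\eta_\infty).$$
By Lemma A.3, $\Pi$ is nonnegative everywhere and is bounded below by a positive constant on some $r$-neighborhood of $\mathcal K$. The claim follows for small $\eta_*$.

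In the remaining cases, (8) gives $h=\Pi$ on $\mathcal K$. By Lemma A.3 or A.5 and compactness, $|h|\ge2h_0$ on $\mathcal K$ for some $h_0>0$. Moreover, the compact set $I(\mathcal K)$ has measure zero. In case (a) this is because $\Omega=\lambda_0I$ vanishes on $\mathcal K$. In case (b) it is because $\mathcal K$ is countable.

Cover $I(\mathcal K)$ by an open set of length at most $\varepsilon h_0^2/(2C_0)$. Choose a smooth function with values in $[0,1]$ that is supported in this set and equals $1$ near $I(\mathcal K)$. Let $u$ be its integral from $-\infty$. Then $u'\ge0$ and $\sup|u|\le\varepsilon h_0^2/(2C_0)$.

Choose $r$ so that $|h|\ge h_0$ and $u'(I)=1$ within distance $r$ of $\mathcal K$. Choose $\eta_*$ so that $C_ue(\eta_*)\le\varepsilon h_0^2/2$. Since

$$h_0^2\,\mathbf 1\{\operatorname{dist}(\theta,\mathcal K)\le r\}\le h(\theta)^2u'(I(\theta)),$$

Lemma A.6 gives the result. ∎

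### A.5 Consequences

**Corollary A.8 (Loss gap).** *In Theorem A.7, suppose the weight decay is positive and every global minimizer uses the cut. For all $R,\varepsilon>0$ there are $c_*,\eta_*>0$ such that, whenever $\eta_\infty\le\eta_*$, almost surely on $\mathcal E_R$,*
$$\limsup_T\operatorname{avg}_T\mathbf 1\{\mathcal L_\lambda(\theta^{(t)})\le\min\mathcal L_\lambda+c_*\}\le\varepsilon.$$

*Proof.* The objective is continuous and coercive, so its minimizers form a compact set $\mathcal K$. For small $c_*$, the displayed sublevel set lies within distance $r$ of $\mathcal K$. ∎

Under Proposition 3.2, a network that does not use the cut has $\mathcal L_\lambda(\theta)\ge\mathcal L_\lambda(0)$. The hypothesis on minimizers then holds as soon as some network beats the zero network.

**Corollary A.9 (Other optimizers).** *Let $\eta_\infty=0$ and $0\le\gamma_1<1$. Replace (3) by*

$$\theta^{(t+1)}=\theta^{(t)}-\eta_tD_t\sum_{0\le k<t}(1-\gamma_1)\gamma_1^k\big(G^{(t-k)}+\lambda\circ\theta^{(t-k)}\big),$$

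*where the matrix $D_t$ is determined by the masks up to time $t$. Almost surely, if $\theta^{(t)}\to\theta^*$ and $D_t$ tends to an invertible matrix $D_\infty$, then $\Pi(\theta^*)=\Omega(\theta^*)$.*

*Proof.* Take $\rho>\gamma_1$ and let $\Phi$ be the momentum average of $\Delta-\Omega$. It is fading, with $\bar\Phi=h$. On the stated event,

$$\langle D_\infty^{-\top}\zeta(\theta^*),\ \theta^{(t+1)}-\theta^{(t)}\rangle=\eta_t(\Phi_t+o(1)).$$

Summing gives $\operatorname{avg}_T\Phi_t\to0$. For $\eta_\infty=0$, the proof of Lemma A.1 needs only bounded weights that are determined by earlier masks and whose increments tend to zero. It therefore gives $\operatorname{avg}_T\Phi_t\to h(\theta^*)$. ∎

This covers AMSGrad (Reddi et al., 2018), whose second-moment estimate is monotone and bounded on a convergent run. In cases (a) and (b), equation (8) and Lemmas A.3 and A.5 show that $\theta^*$ is not a stationary point that uses the cut. For $\lambda=0$ and any depth, $\Pi(\theta^*)=0$. By Lemmas A.2 and A.4 and Fubini's theorem, for almost every $q$ the zeros of $\Pi$ that use the cut form a null set independent of the labels.

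**Corollary A.10 (No surrogate objective).** *Suppose some network uses the cut. Let $V(\theta)$ be the mean of $G$ at frozen weights. If $L=2$, or if $q$ avoids a finite set, then no locally Lipschitz $F$ satisfies $\nabla F=V$ almost everywhere.*

*Proof.* The map $T_\alpha$ multiplies $H_t$ by $\alpha$, divides $J^{(t,L-1)}$ by $\alpha$, and fixes the output. Hence $V(T_\alpha\theta)=T_\alpha^{-1}V(\theta)$. If $F$ existed, $F\circ T_\alpha-F$ would have zero gradient almost everywhere and would vanish at $0$. So $F$ would be invariant, and $\Pi=-\langle V,\zeta\rangle$ would vanish almost everywhere. By continuity it would vanish everywhere, contradicting Lemma A.3 or A.4. ∎

**Proof of Proposition 3.2.** A *channel path* consists of channels $j_0,\dots,j_\ell$ and a sign $x_0$ that occurs in column $j_0$ of $X$. Its value is $x_\ell$, where $x_i=\sigma(x_{i-1}W^{(i)}_{j_{i-1}j_i})$.

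For $\ell<L$, each entry in column $j$ of $H^{(\ell)}$ is a nonnegative combination of values of paths ending in $j$. This follows by induction, because $P$ and the masks are nonnegative and, for $c_i\ge0$, we have $\sigma(\sum c_iy_i)=\vartheta\sum c_i\sigma(y_i)$ for some $\vartheta\in[0,1]$.

So if $ZQ\ne0$ for some masks, some path has $x_{L-1}W_{j_{L-1},:}Q\ne0$. Choose a walk $v_L,\dots,v_0$ as in the hypothesis, with $x_0X_{v_0j_0}>0$. In each layer $\ell$, keep only the mask entry $(i(v_\ell),v_{\ell-1},j_{\ell-1})$. Row $v_L$ of $[\mathcal B^{(L)}H^{(L-1)}W]$ is then a positive multiple of that nonzero vector. Since $H^\circ=0$, the network uses the cut. ∎

## B Proof for the Linear Model

**The mean flow.** Write $U_t=U^{(t,1)}$ and $\tilde U_t=U_t-\mathbb EU_t$. With one hidden channel, $\mathcal A_0$ and $\mathcal B_0$ are matrices. Restrict them and $Y$ to the labeled rows, and set

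$$\Xi=\mathcal A_0U_0+\mathcal B_0\,\mathbb EU_0,\qquad \Sigma=\mathbb E\,\Xi^\top\Xi,\qquad \Lambda=\mathbb E(\mathcal B_0\tilde U_0)^\top(\mathcal B_0\tilde U_0),\qquad p=\mathbb E\,\Xi^\top Y.$$

The vanilla output is $(\Xi+\mathcal B_0\tilde U_0)\beta$. Condition on the output masks. Row $v$ of $\Xi$ then depends only on the input masks of partition $i(v)$, while row $v$ of $\mathcal B_0\tilde U_0$ is centered and depends only on those of other partitions. The cross term vanishes, which gives the formula for $\mathcal L$.

The pipelined output is $(\Xi+\mathcal B_0\sum_kf_k\tilde U_{-k})\beta$. Hence the mean gradient for $a$ is $w^\top((\Sigma+\kappa\Lambda)\beta-p)$. Since $U_0$ is independent of all earlier gradient messages, the mean gradient for $w$ is $a\,\mathbb E\,\Xi^\top M_0=a(\Sigma\beta-p)$. This proves (5), which implies

$$\frac{d}{ds}\big(\|w\|^2-a^2\big)=2\kappa\,\beta^\top\Lambda\beta\ge0.\tag{11}$$

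**Proof of Theorem 4.1(i).** Put $\Pi_\infty=\kappa\beta_\infty^\top\Lambda\beta_\infty$. Equation (11) and $|a|\|w\|\to\|\beta_\infty\|$ give

$$\|w\|^2\sim2\Pi_\infty s,\qquad |a|\sim\|\beta_\infty\|/\sqrt{2\Pi_\infty s}.$$

The sign of $a$ is eventually constant, and by symmetry we take it positive. Then $w/\sqrt{2\Pi_\infty s}\to\beta_\infty/\|\beta_\infty\|$. Integrating the first equation of (5) shows that the same limit equals $\|\beta_\infty\|(p-\Sigma\beta_\infty)/\Pi_\infty$. Equating the two proves the claim. ∎

**Proof of Theorem 4.1(ii).** Take $n\ge\max(2,1/\varepsilon)$ disjoint paths $v-u-u'$, with the usual normalized adjacency matrix. The nodes $v$ lie in one partition and have labels $y_v=\pm1$. All other nodes lie in a second partition. Only the nodes $u'$ have nonzero features, chosen so that

$$P_{vu}P_{uu'}X_{u'}=y_v(c_v,\epsilon),$$

where $\epsilon>0$ will be small. The vector $(c_v)$ is a positive multiple of $(n,-1,\dots,-1)$ with mean square one. Its mean $\bar c$ lies in $(0,1)$, and its negative entries equal $-c_0$ with $c_0\in(0,1)$. The margin of node $v$ is a positive multiple of $c_v\beta_1+\epsilon\beta_2$.

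Up to the common factor $nq^2$, which only rescales time,

$$p=\begin{pmatrix}\bar c\\ \epsilon\end{pmatrix},\qquad \Sigma=q\begin{pmatrix}1&\epsilon\bar c\\ \epsilon\bar c&\epsilon^2\end{pmatrix},\qquad \Lambda=(1-q)\begin{pmatrix}1&0\\0&\epsilon^2\end{pmatrix}.$$

Put $\kappa'=\kappa(1-q)/q$ and choose $\nu\in(0,1)$ with $3\nu<\kappa'(1-\nu)$. Initialize at $w=(\alpha,0)$ and $a=\alpha>0$, where $\alpha^2<(1-\nu)\bar c$.

*Vanilla flow.* The loss is coercive in $\beta$ and starts below $\mathcal L(0)$, and $\|w\|^2=a^2$ is conserved. The trajectory is therefore bounded, and every limit point is critical with $a\ne0$. Hence $\beta\to(\Sigma+\Lambda)^{-1}p$. At this limit, $(\beta_1,\epsilon\beta_2)$ is a positive multiple of $(\bar c(1-q),\,1-q\bar c^2)$. So $\epsilon\beta_2>\beta_1>0$, and every margin is positive.

*Pipelined flow.* We show that the trajectory stays in

$$\mathcal D=\{a>0,\ |w_2|<w_1,\ q\beta_1<(1-\nu)\bar c\}.$$

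On the closure of $\mathcal D$ we have $|\beta_2|\le\beta_1\le1/q$. So, uniformly there,

$$\dot w_1=a\big(\bar c-q\beta_1+\mathcal O(\epsilon)\big),\qquad \dot w_2=a\,\mathcal O(\epsilon),\qquad \dot a=w_1\big(\bar c-q(1+\kappa')\beta_1+\mathcal O(\epsilon)\big).$$

For small $\epsilon$, the quantity $w_1-|w_2|$ is nondecreasing and so remains at least $\alpha$. On the face $a=0$ we then have $\dot a>0$. By (11), $a^2\le\|w\|^2\le2w_1^2$ along the trajectory. On the face $q\beta_1=(1-\nu)\bar c$ this gives

$$\dot\beta_1=a\dot w_1+w_1\dot a\le w_1^2\big(\bar c\,(3\nu-\kappa'(1-\nu))+\mathcal O(\epsilon)\big)<0.$$

The trajectory therefore cannot reach the boundary of $\mathcal D$. It exists for all time, because the vector field grows at most linearly on $\mathcal D$. If also $\epsilon<c_0$, then $n-1$ of the $n$ margins have the sign of $-c_0w_1+\epsilon w_2$, which is negative at every time. ∎
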